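# A CONFLICT BETWEEN KOLMOGOROV TAILS AND VON MISES RISK FOR UNIMODAL ESTIMATORS OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

The sample distribution function is asymptotically minimax for the Kolmogorov and von Mises losses simultaneously. We show that an estimator which is itself unimodal cannot retain this property, either in the classes of Lo (1986) or in the class of concave distribution functions. If it is asymptotically minimax for the probability that the normalized Kolmogorov error exceeds one sufficiently large threshold, then it is not asymptotically minimax for the von Mises loss.

Among unimodal estimators satisfying Lo's asymptotic form of Marshall's inequality, the smallest maximum asymptotic von Mises risk is exactly 1/4. Without that inequality it is 1/6. In Lo's classes, the estimators attaining these values do so uniformly over densities with fixed positive upper and lower bounds near the mode.

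*AMS subject classifications.* 62G20, 62C20, 62G30.

*Key words and phrases.* Unimodal distribution function, asymptotically minimax, Marshall's lemma, least concave majorant, von Mises loss.

## 1. Introduction.

Dvoretzky, Kiefer and Wolfowitz (1956) found that a single estimator, the sample distribution function (d.f.) $F_n$, is asymptotically minimax (a.m.) for a wide range of losses. Kiefer and Wolfowitz (1976) and Millar (1979) extended this to concave d.f.'s and other restricted families. Since $F_n$ does not have the prescribed shape, one would like an equally good estimator which does.

In the concave case, Kiefer and Wolfowitz used the least concave majorant of $F_n$. By Marshall's lemma (1970), its Kolmogorov error never exceeds that of $F_n$, and under curvature conditions the two estimators are asymptotically equivalent (see also Fang (2019)). Lo (1986) treated unimodal d.f.'s by joining a convex minorant and a concave majorant at an estimated mode. His Theorem 2.2 makes two assertions: that Marshall's inequality holds up to $o_p(n^{-1/2})$, and that the estimator is a.m. for subconvex losses, among which he includes the von Mises loss.

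We show that no unimodal estimator has both properties. The first forces the maximum von Mises risk to be at least 3/2 times the minimax risk, and this factor is sharp (Theorem 2.3). In particular, the second assertion fails for Lo's estimator under the von Mises loss. Nor can the conflict be avoided by giving up Marshall's inequality: a nearly optimal bound on one remote tail probability of the Kolmogorov error already excludes von Mises minimaxity (Theorem 2.2). The same holds for concave d.f.'s, where the mode is known. In the sense defined below, each of the two criteria can be met separately by a unimodal estimator (Theorems 2.3 and 2.4).

The closest earlier work concerns the majorant itself. Its limit law at a fixed concave d.f. was studied by Carolan (2002) and Beare and Fang (2017), and the Brownian majorant by Groeneboom (1983) and Carolan and Dykstra (2001). The value 1/4 for its risk *at the uniform distribution* follows directly from these results. What we add is the matching upper bound over all distributions with a given mode, and lower bounds for arbitrary unimodal estimators. The uniform distribution is known to be least favorable for the distance between the majorant and $F_n$ (Kulikov and Lopuhaä (2008), Beare (2020)). That fact does not give our upper bound, because the estimation error also involves a negative covariance term.

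The results are stated in Section 2 and proved in Section 3.

## 2. Main results.

Let $\mathscr E_m$ be the set of absolutely continuous d.f.'s that are convex on $(-\infty,m]$ and concave on $[m,\infty)$, and let $\mathscr E=\bigcup_m\mathscr E_m$. An estimator $\phi=(\phi_n)$, possibly randomized, is called *unimodal* if it takes its values in $\mathscr E$. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the norm of $L^2(0,1)$, and $B$ for a standard Brownian bridge.

For a unimodal density $f$ with mode $\theta$, Venter's (1967) ratio is
$$\alpha(\delta)=\inf_{|x-\theta|\le\delta}f(x)\Big/\sup_{|x-\theta|\ge2\delta}f(x).$$
Fix $\delta_0,k>0$ and $0<\rho\le M$. Lo's class $\mathscr E^*$ consists of the $F\in\mathscr E$ for which
$$1+\rho\delta^k\le\alpha(\delta)\le1+M\delta^k,\qquad 0<\delta\le\delta_0 .$$
This condition allows arbitrarily little mass near the mode, so we index subclasses by a number $\eta>0$. All the theorems hold in each of the following two models.

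* *Lo's model:* $\mathscr F_\eta=\{F\in\mathscr E^*:\ \eta\le f\le1/\eta\text{ on }[\theta-\delta_0,\theta+\delta_0]\}$.
* *The concave model:* $\mathscr F_\eta=\mathscr C=\{F\in\mathscr E_0:F(0)=0\}$ for every $\eta$.

The maximum asymptotic von Mises risk and Kolmogorov tail probability are
$$R(\phi)=\sup_\eta\limsup_{n\to\infty}\sup_{F\in\mathscr F_\eta}nE_F\int(\phi_n-F)^2\,dF,$$
$$Q_t(\phi)=\sup_\eta\limsup_{n\to\infty}\sup_{F\in\mathscr F_\eta}P_F\{\sqrt n\|\phi_n-F\|>t\}.$$
We call $\phi$ a.m. for one of these criteria if it minimizes that criterion among all estimators. Taking the inner supremum over the whole of $\mathscr E^*$, or of $\mathscr E$, can only increase the criteria. Our lower bounds therefore hold for those classes too.

The first theorem supplies the benchmarks. In the concave model it is due to Kiefer and Wolfowitz (1976).

**THEOREM 2.1.** *The minimum of $R$ is $1/6$, and the minimum of $Q_t$ is $P\{\|B\|>t\}$. The sample d.f. attains all these minima.*

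Recall that $P\{\|B\|>t\}$ and $P_F\{\sqrt n\|F_n-F\|>t\}$ are at most $2e^{-2t^2}$. We refer to this as the DKW inequality (Massart (1990)).

**THEOREM 2.2.** *There are absolute constants $c,t_0>0$ such that, for every unimodal estimator $\phi$ and every $t\ge t_0$,*
$$Q_t(\phi)\le\exp(-2t^2+ct^{2/3})\quad\Longrightarrow\quad R(\phi)\ge\tfrac16+ct^{-4/3}.\tag{2.1}$$
*In particular, each of the following properties implies $R(\phi)>1/6$:*

(a) *$\phi$ is a.m. for $Q_t$, for some $t\ge t_0$;*

(b) *$Q_t(\phi)\le Ce^{-2t^2}$ for some finite $C$ and all $t$;*

(c) *$\phi$ is a.m., in the same sense, for the loss $(\sqrt n\|\phi_n-F\|)^r$, for some $r\ge4t_0^2$.*

Say that $\phi$ has the *Marshall property* if
$$\sqrt n\|\phi_n-F\|\le\sqrt n\|F_n-F\|+o_p(1)\quad\text{uniformly in each }\mathscr F_\eta.\tag{2.2}$$
This is implied by (2.6) of Lo (1986). Let $T_mF_n$ be the greatest convex minorant of $F_n$ to the left of $m$ and its least concave majorant to the right of $m$.

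**THEOREM 2.3.** (i) *Every unimodal estimator with the Marshall property has $R(\phi)\ge1/4$. So does every unimodal estimator satisfying $\|\phi_n-T_{m_n}F_n\|\le1/n$, whatever the statistic $m_n$.*

(ii) *There is a statistic $\hat\theta_n$ such that $\hat F_n=T_{\hat\theta_n}F_n$ is unimodal, has the Marshall property, and satisfies $R(\hat F)=1/4$. This estimator is a.m. for every $Q_t$. In the concave model one may take $\hat\theta_n=0$.*

**THEOREM 2.4.** *There is a unimodal estimator $\psi^\infty$ with $R(\psi^\infty)=1/6$. For each $0<s<\infty$, there is also a unimodal estimator $\psi^s$ with*
$$R(\psi^s)\le\tfrac16+(8s^2+4)e^{-2s^2}$$
*which satisfies (2.2) when $s$ is added to the right side. In the concave model these estimators take values in $\mathscr C$.*

The constant 1/4 comes from the following known result. Write $\bar B$ for the least concave majorant of $B$ on $[0,1]$.

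**PROPOSITION 1** (Carolan and Dykstra (2001); see Ouaki and Pitman (2022), Section 1.1). *If $\bar W$ is the least concave majorant of a standard Brownian motion $W$ on $[0,\infty)$, then $(\bar W(1),\bar W(1)-W(1))$ has density $4xy(x+y)\varphi(x+y)$ on $(0,\infty)^2$, where $\varphi$ is the standard normal density.*

Each coordinate thus has second moment $\frac15\int_0^\infty z^6\varphi(z)\,dz=\frac32$. The transformation $B(u)=(1-u)W(u/(1-u))$ carries lines to lines, so
$$E\bar B(u)^2=E(\bar B(u)-B(u))^2=\tfrac32u(1-u).\tag{2.3}$$
It follows that
$$E\|\bar B\|_2^2=\tfrac14,\qquad E[B(u)(\bar B(u)-B(u))]=-\tfrac12u(1-u).\tag{2.4}$$

**REMARK 1.** For the von Mises loss, the ratio in (2.5) of Lo (1986) is at least 3/2 for his estimator. The dependence of the weight $dF$ on $F$ is not the cause. For the loss $n(\phi_n(x)-F(x))^2$ at a fixed point $x$, the risk of $F_n$ is at most 1/4. In Lo's model, a unimodal estimator with the Marshall property has maximum asymptotic risk at least 3/8. This follows from (3.9) below with $u=1/2$, after a translation of the example.

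**REMARK 2.** With $s=\sqrt{\log t}$ and $t$ large, Theorem 2.4 gives
$$Q_t(\psi^s)\le2\exp\big(-2t^2+4t\sqrt{\log t}\big),\qquad R(\psi^s)\le\tfrac16+O(t^{-2}\log t).$$
Thus the exponent 2/3 in (2.1) cannot be replaced by a number greater than 1. We have not determined the best exponent in $[2/3,1]$. We also make no claim that the upper bounds hold uniformly over all of $\mathscr E$.

We end the section with the example behind the lower bounds. Put
$$g(x)=\prod_{j\ge1}\big(1+\rho(2^{-j}|x|)^k\big)^{-1}.$$
Then $g$ is strictly decreasing in $|x|$, and $g(\delta)/g(2\delta)=1+\rho\delta^k$.

Fix $p\in(3/4,1)$. Let $F_0$ place mass $1-p$ on $[-2\delta_0,2\delta_0]$, with density proportional to $g$. In the concave model use $[0,2\delta_0]$ instead. Spread the remaining mass uniformly over $(2\delta_0,2\delta_0+\Lambda]$, which we call the *shelf*. Choose $\Lambda$ so large that the density jumps downward at $2\delta_0$, and write $x_u=2\delta_0+\Lambda u$.

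Let $\mathscr H$ be the set of continuous, piecewise linear, concave functions on $[0,1]$ that vanish at both ends, and extend them by zero. Define
$$F_{n,h}(x_u)=F_0(x_u)+\sqrt{p/n}\;h(u),\qquad u\in\mathbb R.\tag{2.5}$$
On the shelf the density is multiplied by $1+h'(u)/\sqrt{np}$, and elsewhere it is unchanged. Hence there is one $\eta>0$ such that, for every $h\in\mathscr H$, we have $F_{n,h}\in\mathscr F_\eta$ for all large $n$.

## 3. Proofs.

For the lower bounds, put
$$Z_n(u)=\sqrt{n/p}\,(\phi_n-F_0)(x_u),\qquad V_n(u)=\sqrt{n/p}\,(F_n-F_0)(x_u).$$
Under $F_0$, the process $V_n$ converges weakly to a continuous process $V$ that vanishes outside a bounded interval. On $[0,1]$,
$$V(u)=Y(u)+(1-u)V(0),$$
where $Y$ is a standard Brownian bridge and $V(0)$ is $N(0,1-p)$. Expanding the logarithm shows that the log likelihood ratio of the sample under $F_{n,h}$ against $F_0$ is
$$\int h'\,dV_n-\tfrac12\int h'^2+o_p(1).\tag{3.1}$$
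The two sequences of laws are therefore mutually contiguous.

Let $L$ denote linear interpolation at the points of a partition of $[0,1]$ with cell lengths $\ell_i$. Then $B-LB$ consists of Brownian bridges on the cells and is independent of $LB$. Consequently,
$$E\|LB\|_2^2=\tfrac16\Big(1-\sum\ell_i^2\Big).\tag{3.2}$$

**PROOF OF THEOREM 2.1.** The values for $F_n$ are classical. For the lower bounds we use the usual multinomial reduction. In this proof only, replace the density on the shelf by a strictly decreasing step function with $N$ steps of mass $p/N$, keeping the downward jump at $2\delta_0$. Define $x_u$ on the shelf by $F_0(x_u)=1-p+pu$.

Now (2.5) eventually lies in $\mathscr F_\eta$ for every piecewise linear $h$ with knots $j/N$ and $h(0)=h(1)=0$, concave or not. The normalized Kolmogorov error is at least $\sqrt p\max_j|Z_n(j/N)-h(j/N)|$. The von Mises loss is at least $(p^2+o(1))\|\Pi Z_n-h\|_2^2$, where $\Pi$ is the orthogonal projection on the space of such $h$. By (3.1), (3.2) and the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Section 3.11),
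$$Q_t(\phi)\ge P\Big\{\sqrt p\max_j|B(j/N)|>t\Big\},\qquad R(\phi)\ge\frac{p^2}6\Big(1-\frac1N\Big).$$
Let $N\to\infty$ and $p\to1$. □

Theorem 2.2 will be proved in a limit experiment. Under $P_h$, $h\in\mathscr H$, one observes $Y=h+B$. A *concave rule* is a random concave function $Z$ on $(0,1)$ whose conditional law given $Y$ does not depend on $h$.

**LEMMA 1.** *Let $\phi$ be unimodal with $R(\phi)<\infty$. Then $Z_n$ is concave on $[0,1]$ with $F_0$-probability tending to one. Moreover, there is a concave rule $Z$ such that, for all $h\in\mathscr H$ and $t>0$,*
$$E_h\|Z-h\|_2^2\le R(\phi)/p^2,\qquad P_h\{\|Z-h\|>t/\sqrt p\}\le Q_t(\phi).$$

**PROOF.** Monotonicity gives $\int(\phi_n-F_0)^2dF_0\ge\|\phi_n-F_0\|^3/3$, so $\phi_n$ is uniformly consistent at $F_0$. With probability tending to one, it therefore gives more mass to $[0,\delta_0]$ than to $[\delta_0,2\delta_0]$. Its modes then lie to the left of $2\delta_0$, which proves the first statement.

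Give $C(0,1)$ the topology of locally uniform convergence. The concave functions with $L^2$ norm at most a given constant form a compact set, so $Z_n$ is tight under $F_0$. Along a subsequence, $(Z_n,V_n)$ converges in law to $(Z,V)$, with $Z$ concave.

By (3.1) and Le Cam's third lemma (van der Vaart and Wellner (1996), Section 3.10), the same subsequence converges under $F_{n,h}$. Its limit law has density $\exp(\int h'dY-\frac12\int h'^2)$ with respect to the limit law under $F_0$. Under the new law $Y-h$ is a Brownian bridge. Since the density depends only on $Y$, the conditional law of $Z$ given $Y$ is unchanged.

Under $F_{n,h}$, the von Mises loss is at least $(p^2+o(1))\|Z_n-h\|_2^2$, and the normalized Kolmogorov error is at least $\sqrt p\sup_{(0,1)}|Z_n-h|$. Both norms are lower semicontinuous on $C(0,1)$, so the portmanteau theorem gives the two bounds. □

The next lemma shows that a rule with a good tail bound can seldom fall much below the data near the median. Its change of measure is in the spirit of the constrained risk inequality of Brown and Low (1996). Let $\tau_u\in\mathscr H$ be the tent function whose only interior knot is $u$, with $\tau_u(u)=1$.

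**LEMMA 2.** *Suppose that a concave rule satisfies $P_h\{\|Z-h\|>t\}\le\varepsilon$ for all $h\in\mathscr H$. Then, for $h\in\mathscr H$, $0<u<1$ and $0<\beta\le t/2$,*
$$P_h\{Z(u)<Y(u)-\beta\}\le P\{|B(u)|>t/2\}+\frac{4t\varepsilon}\beta\exp\frac{(t-\beta/2)^2}{2u(1-u)}.\tag{3.3}$$

**PROOF.** Put $\sigma^2=u(1-u)$ and $X=Y(u)-h(u)$, and let
$$A=\{Z(u)<Y(u)-\beta,\ |X|\le t/2\}.$$
For $a\ge0$ we have $h+a\tau_u\in\mathscr H$, and
$$\frac{dP_{h+a\tau_u}}{dP_h}=\exp\frac{2aX-a^2}{2\sigma^2}\ge\exp\Big(-\frac{(a-X)^2}{2\sigma^2}\Big).$$
On $A\cap\{a-X\ge t-\beta\}$ we have $Z(u)-h(u)-a<-t$. The hypothesis at $h+a\tau_u$ therefore gives
$$\varepsilon\ge e^{-(t-\beta/2)^2/(2\sigma^2)}\,P_h\big(A\cap\{t-\beta\le a-X\le t-\beta/2\}\big).$$
Integrate over $0\le a\le2t$. On $A$, the values of $a$ satisfying the last constraint form a subinterval of $[0,2t]$ of length $\beta/2$. Hence
$$2t\varepsilon\ge\tfrac12\beta\,e^{-(t-\beta/2)^2/(2\sigma^2)}P_h(A),$$
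which implies (3.3). □

**LEMMA 3.** *There are absolute constants $c_1,t_1>0$ with the following property. If $t\ge t_1$ and a concave rule satisfies*
$$P_h\{\|Z-h\|>t\}\le\exp(-2t^2+c_1t^{2/3})\quad\text{for all }h\in\mathscr H,$$
*then $\sup_{h\in\mathscr H}E_h\|Z-h\|_2^2\ge\frac16+c_1t^{-4/3}$.*

**PROOF.** Let $\bar B_N$ be the least concave majorant of the points $(j/N,B(j/N))$, $0\le j\le N$. It converges uniformly to $\bar B$ and is bounded by $\|B\|$. By (2.4), we can fix $N$ and $\gamma\in(0,1)$ such that
$$E\Big[1_A\int_0^1(\bar B_N-\gamma)_+^2\Big]\ge\tfrac15\quad\text{whenever }P(A)\ge1-\gamma.\tag{3.4}$$
Set
$$\ell=\tfrac14\gamma^{2/3}t^{-2/3},\qquad\beta=\gamma\sqrt\ell,\qquad c_1=\gamma^{4/3}/480,$$
and let $J$ be the interval of length $\ell$ centered at $1/2$.

For $u\in J$ we have $1/(2u(1-u))\le2+4\ell^2$. For large $t$, it follows that
$$\frac{(t-\beta/2)^2}{2u(1-u)}\le2t^2-t\beta+4t^2\ell^2=2t^2-\tfrac14\gamma^{4/3}t^{2/3}.$$
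The right side of (3.3) thus tends to zero as $t\to\infty$, uniformly in $u\in J$. Choose $t_1$ so that it is at most $\gamma/(N+1)$ for $t\ge t_1$. Then, under every $P_h$, with probability at least $1-\gamma$, we have $Z\ge Y-\beta$ at all $N+1$ equally spaced points of $J$, endpoints included.

Take a partition of $[0,1]$ in which $J$ is one cell and the other cells have length at most $\zeta$. Let $L$ be its interpolation operator, and suppose that $h=Lh$. On $J$, rescaled to $[0,1]$, the process $Y-LY$ is $\sqrt\ell$ times a standard bridge. The function $Z-LY$ is concave on $J$. On the event just described, it is therefore at least $\sqrt\ell(\bar B_N-\gamma)$, with $\bar B_N$ computed from that bridge. By (3.4),
$$E_h\|Z-LY\|_2^2\ge\ell^2/5.\tag{3.5}$$

We now average over such $h$, identified with their vectors of values at the interior partition points. Let $\xi$ have a fixed, smooth, compactly supported density with finite Fisher information. For $a>0$, let $\pi_a$ be the density of $h=h_a+a\xi$, where $h_a$ is a multiple of the interpolant of $u(1-u)$. Take this multiple so large that $h$ is always concave.

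The posterior mean $\tilde h=E[h\mid Y]$ depends only on $LY=h+LB$. If $\Sigma$ is the covariance matrix of $LB$, integration by parts gives
$$\tilde h-LY=\Sigma\,E[\nabla\log\pi_a(h)\mid LY].$$
Thus $E\|\tilde h-LY\|_2^2=O(a^{-2})$. Since $Z$ and $h$ are conditionally independent given $Y$,
$$E\|Z-h\|_2^2=E\|Z-\tilde h\|_2^2+E\|\tilde h-h\|_2^2 .$$
Let $a\to\infty$ and apply Minkowski's inequality to both terms. By (3.5) and (3.2),
$$\sup_hE_h\|Z-h\|_2^2\ge\frac{\ell^2}5+\frac{1-\ell^2-\zeta}6 .$$
As $\zeta\to0$, the right side tends to $\frac16+\ell^2/30=\frac16+c_1t^{-4/3}$. □

**PROOF OF THEOREM 2.2.** Take $c=c_1/2$ and $t_0\ge t_1$. Suppose that the hypothesis of (2.1) holds and that $R(\phi)<\infty$. For $p$ close enough to 1, the rule in Lemma 1 satisfies the hypothesis of Lemma 3 at the threshold $t/\sqrt p$. Hence
$$R(\phi)\ge p^2\big(\tfrac16+c_1(t/\sqrt p)^{-4/3}\big).$$
Letting $p\to1$ proves (2.1).

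Statement (b) follows by taking $t$ large. Statement (a) follows from the DKW inequality, after enlarging $t_0$. In case (c), the maximum asymptotic risk is at most that of $F_n$, which is
$$E\|B\|^r\le2^{1-r/2}\Gamma(1+r/2).$$
At $t=\sqrt r/2$, Markov's inequality and Stirling's formula give $Q_t(\phi)\le C'te^{-2t^2}$, with $C'$ absolute. After a further enlargement of $t_0$, (2.1) applies. □

The upper bound in Theorem 2.3 rests on the following mean square counterpart of Marshall's lemma. Its proof uses Stein's (1981) identity and a comparison suggested by Groeneboom's (1983) excursion decomposition.

**LEMMA 4.** *We have*
$$\limsup_{n\to\infty}\ \sup_\theta\sup_{F\in\mathscr E_\theta}\ nE_F\int(T_\theta F_n-F)^2dF\le\tfrac14 .$$

**PROOF.** We work to the right of $\theta$; the left side follows by reflection. Let $u_0=F(\theta)$, and let $q$ be the inverse of $F$ on $[u_0,1)$. It is continuous, convex and strictly increasing. Fix $u\in(u_0,1)$. For $u_0<a<u<b<1$, put
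$$\lambda=\frac{q(b)-q(u)}{q(b)-q(a)},\qquad\lambda_0=\frac{b-u}{b-a}.$$
Convexity gives $\lambda\ge\lambda_0$. For a bounded function $z$, let $K(z)$ be the larger of $z(u)$ and
$$\sup_{a,b}\big\{\lambda z(a)+(1-\lambda)z(b)-\sqrt n(\lambda-\lambda_0)(b-a)\big\}.\tag{3.6}$$
A least concave majorant is the supremum of the chords. Hence $\sqrt n(T_\theta F_n-F)(q(u))$ is almost surely $K$ evaluated at the uniform empirical process of the $F(X_i)$. Also,
$$|K(z)|\le\|z\|,\qquad|K(z)-K(z')|\le\|z-z'\|.$$

By Donsker's theorem, Skorokhod's representation and the DKW inequality, the uniform empirical process can be coupled with $B$ so that their supremum distance tends to zero in mean square. It therefore suffices to prove
$$EK(B)^2\le\tfrac32u(1-u)+\frac{4E\|B\|}{\sqrt n}+4E\big[\|B\|^2;\ 4\|B\|>\sqrt n(1-u)\big].\tag{3.7}$$
Indeed, the last two terms do not depend on $F$, and their integrals over $u$ tend to zero.

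First restrict $a$ and $b$ in (3.6) to a finite grid in $(0,1)$ containing $u$ and $(1+u)/2$. Write
$$D=K(B)-B(u),\qquad y(v)=\sqrt n\,v+B(v).$$
When $D>0$, the maximizing pair $(a,b)$ is almost surely unique. Put $G=(u-a)(b-u)/(b-a)$ in that case, and $G=0$ otherwise. Let $G'=G$ if $D>0$ and $y(b)\ge y(a)$, and let $G'=0$ otherwise.

*The covariance of $B(u)$ and $D$.* Let $\Gamma(v)=\min(u,v)-uv$. The variable $D$ is a Lipschitz function of the grid values of $B$, so Stein's identity gives
$$E[B(u)D]=E\big[\lambda\Gamma(a)+(1-\lambda)\Gamma(b)-\Gamma(u);\ D>0\big].$$
With $\lambda_0$ in place of $\lambda$, the integrand is $-G$. This replacement changes the integrand by at most $(\lambda-\lambda_0)(b-a)$, which by (3.6) is at most $2\|B\|/\sqrt n$ when $D>0$. Thus
$$E[B(u)D]\le-EG'+2E\|B\|/\sqrt n.$$

*The second moment of $D$.* Fix $a<u<b$, and let $\omega(v)$ be the affine function of $q(v)$ that agrees with $y$ at $a$ and $b$. Up to a null set, $D>0$ with maximizer $(a,b)$ exactly when $y<\omega$ at all other grid points in $(u_0,1)$. Condition on this event and on the grid values of $y$ outside $(a,b)$, and suppose that $y(b)\ge y(a)$.

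Let $a=v_0<\dots<v_r=b$ be the grid points in $[a,b]$. Put $e_j=\omega(v_j)-y(v_j)$, so that $e_0=e_r=0$ and $D$ is the coordinate at $u$. Before positivity is imposed, $\omega-y$ is a Brownian bridge on $[a,b]$ plus a convex function vanishing at both ends. The conditional density of $(e_1,\dots,e_{r-1})$ on $(0,\infty)^{r-1}$ is therefore proportional to
$$\exp\Big\{-\sum_{j=0}^{r-1}\frac{(e_{j+1}-e_j)^2}{2(v_{j+1}-v_j)}-\sum_{j=1}^{r-1}\nu_je_j\Big\},$$
where the $\nu_j\ge0$ are the successive increases in the chord slopes of $\omega$. The mixed second derivatives of the exponent are nonnegative. By the FKG inequality for densities (Karlin and Rinott (1980)), increasing functions are nonnegatively correlated under this law.

Now consider a Brownian excursion on $[a,b]$, observed at the same points. Its density relative to the preceding law is proportional to
$$e_1e_{r-1}\exp\Big(\sum_j\nu_je_j\Big)\prod_{j=1}^{r-2}\Big(1-\exp\frac{-2e_je_{j+1}}{v_{j+1}-v_j}\Big),$$
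which is increasing in every coordinate. The conditional mean of $D^2$ is thus at most the second moment of the excursion at $u$. This equals $3G$, since the excursion is a three-dimensional Bessel bridge.

If instead $y(b)<y(a)$, then $\omega$ is decreasing, so $y((1+u)/2)<y(a)$. This forces $4\|B\|>\sqrt n(1-u)$. Since $D\le2\|B\|$, we conclude that
$$ED^2\le3EG'+4E\big[\|B\|^2;\ 4\|B\|>\sqrt n(1-u)\big].$$

*The mean of $G'$.* Let $D_0$ and $G_0$ be the analogues of $D$ and $G$ for $q(v)=v$, using the entire grid. In this case $\lambda=\lambda_0$, and Stein's identity gives $EG_0=-E[B(u)D_0]$.

If $G'>0$, then $\omega$ is convex, so at each grid point of $(a,b)$ the path $B$ lies strictly below its chord over $[a,b]$. The segment above $u$ of the concave majorant of the grid values of $B$ therefore covers $[a,b]$. Since $1/G=1/(u-a)+1/(b-u)$, it follows that $G'\le G_0$.

Expand $E(B(u)+D)^2$ and combine the three bounds. This gives (3.7) for the grid, with
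$$u(1-u)-E[B(u)D_0]$$
in place of $\frac32u(1-u)$. Let the grids increase to a dense set. Then $D_0\to\bar B(u)-B(u)$, and (3.7) follows from (2.4) and dominated convergence. □

In Lo's model we estimate the mode by a local version of the minimum distance idea of Birgé (1997). Put $d=1/\log n$ and
$$w(H)=\sup_{|x-y|\le3d}|H(x)-H(y)|.$$
Fix a countable, uniformly dense subset of $\mathscr E$, with a specified mode for each member. Let $G_n$ be its first member that minimizes $w(G-F_n)$ over $\mathscr E$ to within $1/n$, and let $\hat\theta_n$ be the mode of $G_n$. Almost surely $\hat\theta_n$ is not an observation, so $\hat F_n=T_{\hat\theta_n}F_n$ belongs to $\mathscr E$.

Set $\xi_n=2w(F_n-F)+1/n$, so that $w(G_n-F)\le\xi_n$. For $F\in\mathscr F_\eta$, intervals of length $3d$ have probability at most $3d/\eta$. Asymptotic equicontinuity of the uniform empirical process and the DKW inequality give $nE_F\xi_n^2\to0$, uniformly in $\mathscr F_\eta$.

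**LEMMA 5.** *In Lo's model, the following hold for all large $n$, uniformly in $F\in\mathscr F_\eta$, on the event $\Omega_n=\{\|F_n-F\|\le n^{-1/2}\log n\}$.*

(i) *Some $F^*\in\mathscr E_{\hat\theta_n}$ satisfies $\|F^*-F\|\le\xi_n$.*

(ii) *$\hat F_n=T_\theta F_n$ outside $[\theta-9d,\theta+9d]$.*

**PROOF.** For $2\delta\le\delta_0$, the definition of $\mathscr F_\eta$ gives
$$f(x)\ge f(y)+\eta\rho\delta^k\quad\text{if }|x-\theta|\le\delta,\ |y-\theta|\ge2\delta.\tag{3.8}$$
There is nothing to prove if $\hat\theta_n=\theta$, so by symmetry suppose that $\hat\theta_n>\theta$. On an interval of length at most $3d$ lying to the left of $\hat\theta_n$, the function $G_n$ is convex. Hence $F$ exceeds its chord over such an interval by at most $\xi_n$.

At the midpoint of $[\theta,\theta+d]$, the excess of $F$ over its chord is
$$\int_0^{d/2}[f(\theta+x)-f(\theta+2x)]\,dx\ge\frac{\eta\rho(d/2)^{k+1}}{k+1}.$$
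On $\Omega_n$ this exceeds $\xi_n$ for large $n$. Thus $\hat\theta_n<\theta+d$.

Choose $a\le\theta$ to maximize the slope of the chord of $F$ over $[a,\hat\theta_n]$. By (3.8), the density to the left of $\theta-2d$ is smaller than the slope obtained with $a=\theta$. The maximum is therefore attained in $[\theta-2d,\theta]$. The line containing this chord lies below $F$ on $(-\infty,\hat\theta_n]$. Replacing $F$ by the chord on $[a,\hat\theta_n]$ gives $F^*\in\mathscr E_{\hat\theta_n}$ with $0\le F-F^*\le\xi_n$. This proves (i).

For (ii), put $\sigma=f(\theta+4d)$. By (3.8), the value of $F(x)-\sigma x$ at $\theta+4d$ exceeds its values on $[\theta-d,\theta+d]\cup[\theta+9d,\infty)$ by at least $\eta\rho d^{k+1}$. On $\Omega_n$, for large $n$, the maximum of $F_n(x)-\sigma x$ over $[\theta-d,\infty)$ is thus attained at some $v\in(\theta+d,\theta+9d)$.

For every $m\in[\theta-d,\theta+d]$, it follows that $T_mF_n$ agrees on $[v,\infty)$ with the least concave majorant of the restriction of $F_n$ to $[v,\infty)$. This applies to both $m=\theta$ and $m=\hat\theta_n$. The left side is treated in the same way. □

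In the concave model take $\hat\theta_n=\theta=0$, $F^*=F$ and $\xi_n=0$. In either model, $P_F(\Omega_n^c)=o(1/n)$ uniformly. Since the von Mises loss is at most $n$, the event $\Omega_n^c$ may be ignored in bounding $R$.

**PROOF OF THEOREM 2.3.** (i) We may assume that $R(\phi)<\infty$. By Lemma 1, $Z_n$ is concave on $[0,1]$ with $F_0$-probability tending to one. That argument used only consistency, which also follows from (2.2).

Suppose first that (2.2) holds, and fix $u\in(0,1)$ and $a>0$. Apply (2.2) to $F_{n,a\tau_u}$. By contiguity, under $F_0$,
$$a-Z_n(u)\le\|V_n-a\tau_u\|+o_p(1).$$
As $n\to\infty$, the variable $\|V_n-a\tau_u\|-a+V_n(u)$ converges in law to $\|V-a\tau_u\|-a+V(u)$. The latter tends to zero almost surely as $a\to\infty$, because $V$ is bounded and continuous and $\tau_u$ has its unique maximum at $u$. Therefore
$$Z_n(u)\ge V_n(u)-o_p(1)\quad\text{under }F_0.$$

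The same conclusion holds if $\|\phi_n-T_{m_n}F_n\|\le1/n$. As in Lemma 1, consistency forces $m_n<2\delta_0$ with probability tending to one, and then $T_{m_n}F_n\ge F_n$ on the shelf.

Apply this inequality at the points of a finite grid and use concavity. Let $n\to\infty$, and then let the grid become dense. Writing $\bar Y$ for the least concave majorant of $Y$, we obtain from Fatou's lemma
$$\liminf_{n\to\infty}E_{F_0}Z_n(u)^2\ge E\big(\bar Y(u)-|V(0)|\big)_+^2.\tag{3.9}$$
Integration over $u$, Minkowski's inequality and (2.4) give
$$R(\phi)\ge p^2\big(\tfrac12-\sqrt{1-p}\big)^2 .$$
Let $p\to1$.

(ii) Put $A_n=\sqrt n(\|F_n-F\|+2\xi_n)$. Marshall's lemma states that $\|T_mF_n-G\|\le\|F_n-G\|$ for every $G\in\mathscr E_m$. Together with Lemma 5(i), it gives, on $\Omega_n$,
$$\sqrt n\|\hat F_n-F^*\|\le A_n,\qquad\sqrt n\|\hat F_n-F\|\le A_n.\tag{3.10}$$
This proves (2.2). By Theorem 2.1 and the continuity of the law of $\|B\|$, the estimator is a.m. for every $Q_t$.

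In the concave model, Lemma 4 gives $R(\hat F)\le1/4$. In Lo's model, Lemma 5(ii) and (3.10) show that, on $\Omega_n$, the von Mises loss of $\hat F_n$ exceeds that of $T_\theta F_n$ by at most $18dA_n^2/\eta$. The mean of this term tends to zero uniformly, so again $R(\hat F)\le1/4$. Equality follows from (i). □

**PROOF OF THEOREM 2.4.** Let $0<s\le\infty$ and $s_n=\min(s,\log n)$. Write $\|\cdot\|_G$ for the norm of $L^2(dG)$. Consider the nonempty convex set
$$\mathscr K_n=\{G\in\mathscr E_{\hat\theta_n}:\ \sqrt n\|G-\hat F_n\|<s_n\},$$
with $\mathscr C$ in place of $\mathscr E_{\hat\theta_n}$ in the concave model. Let $\psi_n^s$ minimize $\|G-F_n\|_{F_n}^2$ over $\mathscr K_n$ to within $n^{-2}$. It can be chosen measurably from a countable dense set. By (3.10), on $\Omega_n$,
$$\sqrt n\|\psi^s_n-F\|\le A_n+s_n,\tag{3.11}$$
which proves the assertion about the Kolmogorov error.

We next compare the norms $\|\cdot\|_F$ and $\|\cdot\|_{F_n}$. Divide the line into $N=\lceil n^{2/3}\rceil$ intervals of $F$-probability $1/N$. By Chernoff's bound, outside an event of probability $o(1/n)$, all their empirical probabilities lie between $(1-n^{-1/12})/N$ and $(1+n^{-1/12})/N$. Work on the intersection of this event with $\Omega_n$.

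Let $\Delta$ be either $\psi_n^s-F$ or $F_n-F$. Its total variation is at most 2, and $\|\Delta\|=O(n^{-1/2}\log n)$. The squares of its oscillations on the $N$ intervals therefore sum to at most $4\|\Delta\|$. In either norm, replacing $\Delta$ on each interval by one of its values there causes a squared error of at most $8\|\Delta\|/N=o(1/n)$. Hence, with uniform error terms,
$$\|\Delta\|_F=(1+o(1))\|\Delta\|_{F_n}+o(n^{-1/2}).\tag{3.12}$$

If $A_n<s_n$, then $F^*\in\mathscr K_n$ by (3.10). In $L^2(dF_n)$, the estimator $\psi_n^s$ is within $1/n$ of the projection of $F_n$ on the closure of $\mathscr K_n$. Projection on a closed convex set is a contraction, so
$$\|\psi_n^s-F\|_{F_n}\le\|F_n-F\|_{F_n}+2\xi_n+1/n .$$
By (3.12) and the identity $nE_F\|F_n-F\|_F^2=1/6$, this case contributes at most $1/6+o(1)$ to the risk.

If $A_n\ge s_n$, the loss is at most $4A_n^2$ by (3.11). The difference $A_n-\sqrt n\|F_n-F\|$ tends to zero in mean square, uniformly in $\mathscr F_\eta$. Consequently,
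$$R(\psi^s)\le\tfrac16+4E\big[\|B\|^2;\ \|B\|\ge s\big].$$
For finite $s$, the DKW inequality bounds the last term by $(8s^2+4)e^{-2s^2}$. For $s=\infty$ that term vanishes, and Theorem 2.1 gives $R(\psi^\infty)=1/6$. □
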